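# An Exact Law for the Eigenvalue Estimates of a Mini-Batch Min-AM on High-Dimensional Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-AM, the variant of Anderson mixing that stores one vector pair, produces estimates of the Hessian eigenvalues as a by-product. We ask which spectrum these estimates describe when every step sees a new mini-batch. We answer this for least squares with a bounded Hessian and a concentration condition on the features, as the batch size $n$ grows in proportion to the trace of the Hessian. Our form of Min-AM takes each gradient difference on one batch and writes the second projection coefficient in Fletcher–Reeves form.

The reported spectral measure converges to a deterministic law whose Cauchy transform solves a linear differential equation. If the limiting spectrum consists of finitely many positive eigenvalues with multiplicities proportional to $n$, this law has a density whose local maxima are exactly those eigenvalues, whatever the noise level. For uniformly well-conditioned problems in dimension $d$, letting first $n$ and then the number of steps grow, the extreme estimates tend to $0$ and $\infty$. The relative objective gap tends to $\rho/(1-\rho)$ when $\rho=\lim d/n<1$, and diverges otherwise.

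## 1 Introduction

Anderson mixing [3] accelerates an iteration by extrapolating from its history. For optimization, Wei, Bao, Liu and Yang [1] compressed this history into a single vector pair. Their method, Min-AM, is essentially equivalent to the conjugate gradient (CG) method [4] on strongly convex quadratics. Its coefficients also define a tridiagonal matrix whose eigenvalues estimate those of the Hessian, and the estimates are used to choose the mixing parameter.

The analysis of these estimates in [1, 2] requires exact gradients, whereas large models are trained with mini-batches. This raises a question: *what does the tridiagonal matrix estimate when the batch changes at every step?* When the batch size is comparable to the dimension, each Hessian–vector product has an error as large as the product. The iteration then works with no single matrix, and its coefficients depend nonlinearly on all earlier errors.

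We show that the question has an exact answer for least squares and for the mini-batch form of Min-AM defined in Section 3.2. Our contributions are as follows.

1. We identify the high-dimensional limit of the reported spectral measure, for general bounded spectra and non-Gaussian features (Theorem 1, under Assumptions 1 and 2). For a suitable random start the law can be inverted, which gives consistent estimates of any fixed number of spectral moments (Corollary 1).
2. We show that the noise broadens eigenvalues without displacing them. A finite positive limiting spectrum gives one peak exactly at each eigenvalue, and the peaks never merge. An isolated outlier above the bulk that carries weight in the initial residual gives a jump at its exact position (Theorem 2).
3. For uniformly well-conditioned problems, we determine the long-run behaviour of the limiting iteration, including a phase transition at $n=d$ (Theorem 3). For Gaussian features and $n\ge\max\{d+2,5\}$, we also give an exact finite-sample error formula, which covers the original projection coefficient too (Theorem 4).

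## 2 Related work

**A fixed batch.** With one batch, CG acts on a sample covariance matrix. Its limiting behaviour was determined by Deift and Trogdon [7], Paquette and Trogdon [8], and Ding and Trogdon [9]. The spectrum then follows the Marchenko–Pastur theory [5], in which nearby eigenvalues merge and outliers are displaced or absorbed [6]. Tatzel et al. [10] study the resulting curvature bias in deep learning.

**Perturbed recurrences.** Following Paige [11], Greenbaum [12] showed that a slightly perturbed Lanczos run is an exact run for a smeared spectrum. See [13] for a recent treatment and [14] for finite-difference products. These results give bounds for small errors. Theorem 1 shares Greenbaum's viewpoint, but it identifies the smeared measure, and the errors are of order one. We know of no earlier exact law for an adaptive Krylov recurrence with resampled products.

**Fresh batches.** Independent batches give unbiased estimates of matrix polynomials with prescribed coefficients [15, 16], and population moments can be estimated directly [17]. Adaptive coefficients fall outside those arguments. Gradient differences on a common batch are taken from [18, 19].

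**Tools.** Our divided-difference identities are related to the ladder relations for orthogonal polynomials [20]. The flow in Theorem 1 is that of Muraki's monotone convolution semigroups; see [21].

## 3 Methodology

### 3.1 Background

Consider
$$f(x)=\tfrac12\,\mathbb E(a^{\mathrm T}x-y)^2,\qquad a=A^{1/2}\xi\in\mathbb R^d,\qquad \mathbb E\,\xi\xi^{\mathrm T}=I,$$
with positive definite Hessian $A$ and minimizer $x^*$. Let $\bar x_k$ and $r_k$ be the projected iterate and residual of Min-AM, denoted $x_k^{(1)}$ and $r_k^{(1)}$ in [1]. Put $\bar x_0=x_0$, $r_0=-\nabla f(x_0)$ and $\gamma_0=0$. With mixing parameter $\beta>0$, Min-AM on a quadratic reads [1, Appendices B and D.1]
$$
\begin{aligned}
&p_{k+1}=\beta r_k+\gamma_kp_k,\qquad x_{k+1}=\bar x_k+p_{k+1},\qquad q_{k+1}=\nabla f(\bar x_k)-\nabla f(x_{k+1}),\\
&(\bar x_{k+1},r_{k+1})=(\bar x_k,r_k)-\frac{p_{k+1}^{\mathrm T}r_k}{p_{k+1}^{\mathrm T}q_{k+1}}\,(p_{k+1},q_{k+1}).
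\end{aligned}\tag{1}
$$
The coefficient of the second projection has two expressions, which agree for exact gradients:
$$\text{(a)}\quad\gamma_k=-\beta\,\frac{q_k^{\mathrm T}r_k}{p_k^{\mathrm T}q_k},\qquad\qquad\text{(b)}\quad\gamma_k=\frac{\|r_k\|^2}{\|r_{k-1}\|^2}.\tag{2}$$

### 3.2 The mini-batch Min-AM

At step $k$, draw a new batch $S_k$ of $n$ independent samples, with Hessian $A_k$, and set
$$q_{k+1}=\nabla f_{S_k}(\bar x_k)-\nabla f_{S_k}(x_{k+1})=-A_kp_{k+1}.$$
Unless stated otherwise we use (2b), which keeps the eigenvalue estimates real and positive. With $s_k=p_{k+1}/\beta$, and since $r_k\perp s_{k-1}$, the method becomes
$$
s_k=r_k+\gamma_ks_{k-1},\quad \alpha_k=\frac{\|r_k\|^2}{s_k^{\mathrm T}A_ks_k},\quad \bar x_{k+1}=\bar x_k+\alpha_ks_k,\quad r_{k+1}=r_k-\alpha_kA_ks_k.\tag{3}
$$

Put $u_j=1/\alpha_j$ and $v_{j+1}=\gamma_{j+1}/\alpha_j$. The tridiagonal matrix of [1, Proposition 3] is diagonally similar to the symmetric $k\times k$ matrix $J_k$, indexed from $0$, with
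$$(J_k)_{jj}=u_j+v_{j+1},\qquad (J_k)_{j-1,j}=\sqrt{u_jv_j}.\tag{4}$$
The **reported measure** $\omega^{(k)}$ is the spectral measure of $J_k$ at the first coordinate vector. Its atoms are the eigenvalue estimates, with their Gauss quadrature weights. If a denominator vanishes, we stop and keep the last matrix formed.

In the following assumptions, $d$, $A$, $r_0$ and the law of $\xi$ depend on $n$, and $(\lambda_i,\psi_i)$ are the orthonormal eigenpairs of $A$.

**Assumption 1.** There is a constant $C_0$ such that $\operatorname{Var}(\xi^{\mathrm T}B\xi)\le C_0\|B\|_F^2$ for every symmetric $B$.

**Assumption 2.** We have $\|A\|\le L$, and $r_0$ is independent of the batches. As $n\to\infty$,
$$\frac1n\sum_i\lambda_i\delta_{\lambda_i}\to\tau,\qquad \sum_i(\psi_i^{\mathrm T}r_0)^2\delta_{\lambda_i}\to\eta$$
weakly on $[0,L]$, the latter in probability. Here $\tau$ and $\eta$ are deterministic finite measures with $\int\lambda\,d\tau>0$ and $\int\lambda\,d\eta=1$.

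Assumption 1 holds for independent standardized coordinates with uniformly bounded fourth moments. The condition $\int\lambda\,d\eta=1$ only fixes the scale of $r_0$, which does not affect $J_k$. The assumptions allow $d\gg n$.

Define $d\nu=\lambda\,d\eta$ and $c=\tau([0,L])=\lim\operatorname{tr}A/n$. With exact gradients, $\nu$ is the limiting measure that the procedure estimates. For a measure $\sigma$, write $\sigma_j$ for its $j$-th moment and $G_\sigma(z)=\int(z-\lambda)^{-1}d\sigma(\lambda)$. Finally, let
$$V(z)=zG_\tau(z)=c+\int\frac{\lambda\,d\tau(\lambda)}{z-\lambda}.$$

### 3.3 The law of the eigenvalue estimates

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. There is a unique probability measure $\omega$ on $[0,\infty)$ with moments*
$$\omega_j=\nu_j+\sum_{i=1}^{j}i\,\omega_{i-1}\tau_{j-i},\qquad j\ge0.\tag{5}$$
*It has the following properties.*

*(i) For fixed $k$, $J_k$ converges in probability to the leading $k\times k$ block $J_k^\infty$ of the Jacobi matrix of $\omega$. For every sequence $k_n\to\infty$, $\omega^{(k_n)}\to\omega$ weakly in probability.*

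*(ii) For $\operatorname{Im}z>0$,*
$$G_\omega(z)+V(z)\,G_\omega'(z)=G_\nu(z).\tag{6}$$

*(iii) If $\partial_t\Phi_t=-V(\Phi_t)$ and $\Phi_0=z$, then $G_\omega(z)=\int_0^\infty e^{-t}G_\nu(\Phi_t)\,dt$.*

The proof is in Appendix B. Its main idea is that a polynomial $F$ in the noisy products behaves like the pair $(F(\lambda),F[\theta,\lambda])$. The divided difference in the second component records all the accumulated noise.

Equation (6) can be integrated explicitly when the spectrum is finite.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(i) Let $\operatorname{supp}\nu\subseteq\operatorname{supp}\tau=\{\lambda_1<\dots<\lambda_\ell\}\subset(0,\infty)$. The zeros of $V$ satisfy $0=\zeta_0<\lambda_1<\zeta_1<\dots<\zeta_{\ell-1}<\lambda_\ell$. Put $\zeta_\ell=\infty$ and $\kappa_j=-1/V'(\zeta_j)>0$ for $j<\ell$. Then $\omega$ has the density*
$$w(\theta)=C_i\,e^{-\theta/c}\prod_{j=0}^{\ell-1}|\theta-\zeta_j|^{\kappa_j},\qquad \theta\in(\zeta_{i-1},\zeta_i),\tag{7}$$
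*with constants $C_i>0$. Its local maxima on $(0,\infty)$ are exactly $\lambda_1,\dots,\lambda_\ell$.*

*(ii) For general $\tau$, let $\lambda_*\notin\operatorname{supp}\tau$ be an isolated point of $\operatorname{supp}\nu$ with $V(\lambda_*)\ne0$. Near $\lambda_*$, $\omega$ has a density that is smooth except for a jump of size $\nu(\{\lambda_*\})/V(\lambda_*)$ at $\lambda_*$.*

**Remark 1.** Neither part restricts the noise level. In (i), an eigenvalue produces a peak even if it is absent from $r_0$. In (ii), $V(\lambda_*)>0$ holds automatically above $\operatorname{supp}\tau$, however close the outlier is to the bulk.

The triangular form of (5) allows the noise to be removed.

**Corollary 1.** *Suppose that Assumption 1 and the conditions on $A$ in Assumption 2 hold. Start (3) from an independent feature vector $r_0=a$ and run a fixed number $k$ of steps. Let $\hat\omega_j$ be the moments of $\omega^{(k)}$, and define*
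$$\hat\tau_0=\frac{\|a\|^2}{n},\qquad\hat\tau_1=\frac{\hat\tau_0}{\alpha_0},\qquad \hat\tau_{j+1}=\hat\tau_1\Big(\hat\omega_j-\sum_{i=1}^ji\,\hat\omega_{i-1}\hat\tau_{j-i}\Big)\quad(1\le j<2k).$$
*Then $\hat\tau_j\to\tau_j=\lim\operatorname{tr}(A^{j+1})/n$ in probability for $0\le j\le2k$.*

These are the same moments that $k$ full-batch steps determine in the limit. Theorem 2 and Corollary 1 are proved in Appendix C.

### 3.4 Long-run behaviour

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $r_0=-\nabla f(x_0)$, and $A\succeq\mu I$ for a fixed $\mu>0$. Put $\rho=\int\lambda^{-1}d\tau=\lim d/n$. For fixed $k$, the quantities $\alpha_k$, $\|r_k\|^2$ and $\|\bar x_k-x^*\|_A^2/\|x_0-x^*\|_A^2$ have deterministic limits $\alpha_k^\infty$, $h_k$ and $\mathcal E_k$ in probability. As $k\to\infty$:*

*(i) $\lambda_{\max}(J_k^\infty)\sim4ck$ and $\lambda_{\min}(J_k^\infty)=O(1/k)$.*

*(ii) $\alpha_k^\infty\sim1/(ck)$ and $h_k\asymp k^{1-1/\rho}$.*

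*(iii) $\mathcal E_k\to\rho/(1-\rho)$ if $\rho<1$, $\ \mathcal E_k\asymp\log k$ if $\rho=1$, and $\mathcal E_k\asymp k^{1-1/\rho}$ if $\rho>1$.*

*The implied constants may depend on $\tau$ and $\eta$.*

**Remark 2.** The extreme estimates are the ones used in [1] to approximate the mixing parameter $2/(\mu+L)$. By (i), that rule returns about $1/(2ck)$ here. It becomes a decaying schedule governed by $\operatorname{tr}A/n$, and to leading order it retains no information on $\mu$ or $L$.

The limit in (iii) has a finite-sample counterpart.

**Theorem 4.** *Let $\xi\sim N(0,I)$, $d\ge2$, $n\ge\max\{d+2,5\}$ and $r_0=-\nabla f(x_0)\ne0$. Let $A$ be any positive definite matrix, and use either (2a) or (2b) throughout. Then $\bar x_k$ converges almost surely. The point $\hat x=x_0+\frac{n-2}{n}(\bar x_\infty-x_0)$ satisfies $\mathbb E\hat x=x^*$ and*
$$\mathbb E\|\hat x-x^*\|_A^2=\frac{\rho_n+2/(n-4)}{1-\rho_n}\,\|x_0-x^*\|_A^2,\qquad\rho_n=\frac{d-1}{n-2}.$$

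Theorems 3 and 4 are proved in Appendix D.

## 4 Examples

Let $d/n\to\rho\in(0,\infty)$. For $A=\lambda I$, formula (7) gives the Gamma density
$$w(\theta)\propto\theta^{1/\rho}e^{-\theta/(\rho\lambda)},$$
whose mean is $(1+\rho)\lambda$ and whose mode is $\lambda$.

Now let $A$ have eigenvalues $1$ and $3$, each with multiplicity $d/2$. Then $\tau=\frac\rho2(\delta_1+3\delta_3)$, $\zeta_1=3/2$, and
$$w(\theta)=C_i\Big(\theta\,\big|\theta-\tfrac32\big|^{1/4}e^{-\theta/2}\Big)^{1/\rho}.$$
The ratio $n/d$ acts as an inverse temperature. It changes the widths of the peaks, which stay at $1$ and $3$.

## 5 Conclusion

Under Assumptions 1 and 2, the mini-batch Min-AM (3) reports a measure tied to the true spectrum by the linear equation (6). In the settings of Theorem 2, its peaks and jumps locate eigenvalues exactly. In the setting of Theorem 3, its extreme estimates drift away from the spectrum.

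## A Comparisons with conventional methods

### A.1 Comparison with the subsampled Newton method

For Gaussian features and $n>d+3$, the matrix $W=A^{-1/2}A_0A^{-1/2}$ has the inverse Wishart moments
$$\mathbb EW^{-1}=\frac{n}{n-d-1}I,\qquad \mathbb EW^{-2}=\frac{n^2(n-1)}{(n-d)(n-d-1)(n-d-3)}I.$$
For $\rho<1$, the bias-corrected Newton step $x_0+(1-\rho)A_0^{-1}r_0$ (see [22]) therefore has mean relative objective gap tending to $\rho/(1-\rho)$. This is the value in Theorem 3(iii). A long run of (3) needs no such correction, but all its batches together give only the accuracy of one.

### A.2 Comparison with the A-norm Lanczos algorithm

With exact products, the estimates of Min-AM agree with those of the $A$-norm Lanczos algorithm [1, Algorithm 3]. Fresh batches separate the two methods.

**Proposition 1.** *Under Assumptions 1 and 2, start that algorithm from $r_0$ and replace each occurrence of $A$ by an independent batch Hessian. Then Theorem 1(i) holds for its tridiagonal matrices, with a probability measure $\tilde\omega$ on $\mathbb R$ satisfying*
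$$G_{\tilde\omega}+(V-c)\,G_{\tilde\omega}'=G_\nu.$$
*For $A=\lambda I$ and $d/n\to\rho$, we have $\tilde\omega=N(\lambda,\rho\lambda^2)$.*

Thus Lanczos can report negative curvature on a convex problem. The proof is in Appendix B.4.

## B Details of the law of the eigenvalue estimates

### B.1 Construction of the limit

Let $F[\theta,\lambda]=(F(\theta)-F(\lambda))/(\theta-\lambda)$ and $F[\theta,\theta,\lambda]=\partial_\theta F[\theta,\lambda]$. The Leibniz rule gives
$$
\begin{aligned}
(FG)[\theta,\theta,\lambda]&=F(\theta)G[\theta,\theta,\lambda]+F[\theta,\lambda]G[\theta,\lambda]+F[\theta,\theta,\lambda]G(\theta),\\
(\theta F)[\theta,\lambda]&=\lambda F[\theta,\lambda]+F(\theta).
\end{aligned}\tag{8}
$$
Define linear functionals $m$ and $\omega$ on polynomials in $\theta$ by
$$m(F)=\int F\,d\eta+\int m\big(\theta F[\theta,\theta,\lambda]\big)\,d\tau(\lambda),\qquad\omega(F)=m(\theta F).\tag{9}$$
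This is a valid recursion, because $\theta F[\theta,\theta,\lambda]$ has lower degree in $\theta$ than $F$. Differentiating the second identity in (8) yields
$$\omega(F)=\int F\,d\nu+c\,\omega(F')+\int\lambda\,\omega\big(F[\theta,\theta,\lambda]\big)\,d\tau(\lambda).\tag{10}$$
For $F=\theta^j$, this is (5).

**Lemma 1.** *The functional $\omega$ is represented by a unique probability measure, which lies on $[0,\infty)$ and has an exponential moment. Set $R_0=P_0=1$ and*
$$h_k=m(R_k^2),\quad\alpha_k^\infty=\frac{h_k}{\omega(P_k^2)},\quad R_{k+1}=R_k-\alpha_k^\infty\theta P_k,\quad P_{k+1}=R_{k+1}+\frac{h_{k+1}}{h_k}P_k.$$
*Then $R_k$ and $P_k$ have degree $k$, and they are orthogonal to all polynomials of lower degree for $m$ and $\omega$, respectively. Moreover,*
$$h_k=\int R_k^2\,d\eta+\int\omega\big(R_k[\theta,\lambda]^2\big)\,d\tau>0,\tag{11}$$
$$\omega(P_k^2)=\int\lambda P_k^2\,d\eta+\int\lambda\,\omega\big(P_k[\theta,\lambda]^2\big)\,d\tau>0.\tag{12}$$
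*The Jacobi matrix of $\omega$ is (4), formed from $\alpha_k^\infty$ and $\gamma_{k+1}^\infty=h_{k+1}/h_k$.*

*Proof.* We have $\omega(1)=1$. Suppose that $\omega$ is positive definite on polynomials of degree less than $k$, and let $P$ have degree $k$ and be orthogonal to them. Apply (10) to $P^2$ and expand by (8). The terms $\omega(PP')$ and $\omega(P\cdot P[\theta,\theta,\lambda])$ vanish, which gives the equality in (12) for $P$. Its right side is positive, since $P[\theta,\lambda]$ has degree $k-1$ and $\tau_1>0$. By induction $\omega$ is positive definite, and Hamburger's theorem gives a representing measure.

With $K=\max\{2L,4c\}$, induction in (5) gives
$$0\le\omega_j\le L^j+2c\,j!\,K^{j-1}\le j!\,K^j\qquad(j\ge1).$$
So the measure has an exponential moment and is determined by its moments.

The claims on $R_k$ and $P_k$ hold for $k=0$. Assume them for $k$. Then $R_{k+1}$ has degree $k+1$ and is $m$-orthogonal to degrees less than $k$. Also $m(R_{k+1}P_k)=h_k-h_k=0$, so the orthogonality extends to degree $k$. Apply (9) to $R_{k+1}^2$. The outer terms in (8) vanish because $\theta R_{k+1}[\theta,\theta,\lambda]$ has degree at most $k$. This gives (11) for $k+1$.

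Next, $P_{k+1}$ is $\omega$-orthogonal to degrees less than $k$, and
$$\alpha_k^\infty\,\omega(P_{k+1}P_k)=m\big(R_{k+1}(R_k-R_{k+1})\big)+h_{k+1}=0.$$
This completes the induction.

Eliminating $R_k$ and $R_{k+1}$ gives
$$\alpha_k^\infty\,\theta P_k=-\gamma_k^\infty P_{k-1}+(1+\gamma_{k+1}^\infty)P_k-P_{k+1},$$
which identifies the Jacobi matrix. With the limiting $u_j,v_j$ and $y_{-1}=y_k=0$,
$$y^{\mathrm T}J_k^\infty y=\sum_{j=0}^k\big(\sqrt{u_j}\,y_j+\sqrt{v_j}\,y_{j-1}\big)^2\ge0.\tag{13}$$
Hence the Gauss quadratures of $\omega$ lie on $[0,\infty)$, and so does their weak limit $\omega$. ∎

### B.2 The effect of one fresh batch

**Lemma 2.** *Let the pair of vectors $(s,w)$ be independent of $S_k$, with norms bounded in probability. Put $e=(A_k-A)s$. For every polynomial $g$, in probability,*
$$w^{\mathrm T}e\to0,\qquad e^{\mathrm T}g(A)e-(s^{\mathrm T}As)\int g\,d\tau\to0.$$

*Proof.* Condition on $s,w$. By homogeneity, assume that $b=A^{1/2}s$ is a unit vector. Then
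$$e=A^{1/2}\,\frac1n\sum_{i=1}^ny_i,\qquad y_i=\xi_i(\xi_i^{\mathrm T}b)-b.$$
The $y_i$ are independent and centered. By Assumption 1, their covariance satisfies $\Sigma\preceq C_0I$. Thus $\mathbb E(w^{\mathrm T}e)^2\le C_0L\|w\|^2/n$.

Let $B=Ag(A)$. Then $\|B\|=O(1)$, $\|B\|_F^2=O(n)$ and $\operatorname{tr}B/n\to\int g\,d\tau$. We have $e^{\mathrm T}g(A)e=n^{-2}\sum_{i,j}y_i^{\mathrm T}By_j$. The part with $i\ne j$ has second moment at most $2n^{-2}\operatorname{tr}(B\Sigma B\Sigma)=O(1/n)$.

For a diagonal term,
$$y^{\mathrm T}By-(\xi^{\mathrm T}b)^2\operatorname{tr}B=(\xi^{\mathrm T}b)^2(\xi^{\mathrm T}B\xi-\operatorname{tr}B)-2(\xi^{\mathrm T}b)(\xi^{\mathrm T}Bb)+b^{\mathrm T}Bb.$$
By Cauchy–Schwarz and $\mathbb E(\xi^{\mathrm T}b)^4\le1+C_0$, this has $L^1$ norm $O(\sqrt n)$. Summing over $i$ and dividing by $n^2$ leaves an error $O(n^{-1/2})$. Finally, $n^{-1}\sum_i(\xi_i^{\mathrm T}b)^2$ has mean $1$ and variance at most $C_0/n$. All bounds are uniform in $b$. ∎

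### B.3 Proof of Theorem 1

Let $\mathcal H=L^2(\eta)\oplus L^2(\omega\otimes\tau)$, with variables $\lambda$ and $(\theta,\lambda)$, and let $\Lambda$ be multiplication by $\lambda$. Define
$$\widehat F=\big(F(\lambda),F[\theta,\lambda]\big),\qquad E_k=\big(0,P_k(\theta)\big).$$
By (8), (11) and (12),
$$\widehat R_{k+1}=\widehat R_k-\alpha_k^\infty(\Lambda\widehat P_k+E_k),\qquad\|\widehat R_k\|^2=h_k,\qquad\langle\widehat P_k,\Lambda\widehat P_k\rangle=\omega(P_k^2).\tag{14}$$
For bounded measurable $g$, $\deg F\le k$ and $j<k$, the orthogonality of $P_k$ gives
$$\langle E_k,g(\Lambda)\widehat F\rangle=\langle E_k,g(\Lambda)E_j\rangle=0,\qquad\langle E_k,g(\Lambda)E_k\rangle=\omega(P_k^2)\int g\,d\tau.\tag{15}$$

Say that a finite family of random vectors $(w_i)$ *tends to* a family $(W_i)$ in $\mathcal H$ if
$$w_i^{\mathrm T}g(A)w_j\to\langle W_i,g(\Lambda)W_j\rangle$$
in probability for all $i,j$ and all polynomials $g$. This property is preserved under multiplication by $A$, and under linear combinations whose coefficients converge in probability to constants.

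Put $e_j=(A_j-A)s_j$. We claim that $(r_j,s_j)_{j\le k}$ and $(e_j)_{j<k}$ jointly tend to $(\widehat R_j,\widehat P_j)_{j\le k}$ and $(E_j)_{j<k}$. For $k=0$, this is Assumption 2.

Suppose that the claim holds for $k$. By (14), $s_k^{\mathrm T}As_k\to\omega(P_k^2)$. Lemma 2 and (15) then allow us to append $e_k$, with limit $E_k$. Consequently $\alpha_k\to\alpha_k^\infty$, and by (14) we can append $r_{k+1}$, with limit $\widehat R_{k+1}$. Hence $\|r_{k+1}\|^2\to h_{k+1}$ and $\gamma_{k+1}\to\gamma_{k+1}^\infty$, so $s_{k+1}$ has limit $\widehat P_{k+1}$. The limiting denominators are positive, so the probability of breakdown at any fixed step tends to zero. This proves the claim and the convergence of $J_k$.

The $j$-th moment of $\omega^{(k)}$ is $(J_k^j)_{00}$, which does not depend on $k$ once $2k-1\ge j$. Thus every moment of $\omega^{(k_n)}$ converges in probability to that of $\omega$. The method of moments, applied along almost surely convergent subsequences, completes (i).

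For (ii), use
$$F[\theta,\theta,\lambda]=\int_0^1(1-t)F''\big(\theta+t(\lambda-\theta)\big)\,dt.$$
Summing power series by dominated convergence extends (10) to $F=e^{s\theta}$ for $|s|<1/K$. Both sides are analytic in the strip $|\operatorname{Re}s|<1/K$, so the identity holds for $s=-it$ with $t$ real. Integrating against $-ie^{itz}dt$ over $t>0$ extends it to $F=(z-\theta)^{-1}$. For this function,
$$F'=(z-\theta)^{-2},\qquad F[\theta,\theta,\lambda]=(z-\theta)^{-2}(z-\lambda)^{-1},$$
and (10) becomes (6).

For (iii), $\operatorname{Im}V\le0$ in the upper half-plane. So $\operatorname{Im}\Phi_t\ge\operatorname{Im}z$, the velocity is bounded, and the flow exists for all $t\ge0$. By (6),
$$\partial_t\big(e^{-t}G_\omega(\Phi_t)\big)=-e^{-t}G_\nu(\Phi_t).$$
Integrate, using $|G_\omega(\Phi_t)|\le1/\operatorname{Im}z$. ∎

### B.4 Proof of Proposition 1

Define $\tilde\omega$ by (10) without the derivative term. Positive definiteness and the moment bound follow as in Lemma 1, and the differential equation follows as in Appendix B.3. Let its orthonormal polynomials satisfy
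$$\theta\pi_k=b_k\pi_{k-1}+a_k\pi_k+b_{k+1}\pi_{k+1}.$$
Use the space $L^2(\nu)\oplus L^2(\tilde\omega\otimes\lambda\tau)$, and define "tends to" through the forms $w_i^{\mathrm T}Ag(A)w_j$. For $|k-l|\le1$, the outer terms of (8) for $\pi_k\pi_l$ integrate to zero. Hence $\langle\widehat\pi_k,\widehat\pi_l\rangle=\delta_{kl}$ for these indices.

The first Lanczos vector tends to $\widehat\pi_0$. Suppose that the last two tend to $\widehat\pi_{k-1},\widehat\pi_k$, and that the last normalizing constant tends to $b_k$. By Lemma 2, the next product tends to $\Lambda\widehat\pi_k+(0,\pi_k)=\widehat{\theta\pi_k}$. After the algorithm subtracts the multiple of the older vector, the limit is $a_k\widehat\pi_k+b_{k+1}\widehat\pi_{k+1}$.

By Lemma 2 again, bilinear forms evaluated on fresh batches differ from those of $A$ by $o_P(1)$. The next two computed coefficients therefore tend to $a_k$ and $b_{k+1}>0$, and the new vector tends to $\widehat\pi_{k+1}$. Euclidean norms remain bounded in probability, by Lemma 2 with $g=1$. This closes the induction, and the method of moments applies as before.

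For $A=\lambda I$, the moments $M_j$ about $\lambda$ satisfy $M_0=1$, $M_1=0$ and $M_j=(j-1)\rho\lambda^2M_{j-2}$. These are the Gaussian moments. ∎

## C Details of the spectral recovery

### C.1 Proof of Theorem 2

We use Stieltjes inversion in the form
$$\frac{G_\omega(\theta-i0)-G_\omega(\theta+i0)}{2\pi i}=\omega$$
in the sense of distributions. This jump commutes with differentiation, and with multiplication by a function analytic near the interval considered.

(i) The rational function $V$ has degree $\ell$, vanishes at $0$, and tends to $c$ at infinity. Between consecutive poles it decreases strictly from $+\infty$ to $-\infty$, because $V'(\theta)=-\int\lambda(\theta-\lambda)^{-2}d\tau<0$. This gives the interlacing and
$$\frac1{V(\theta)}=\frac1c-\sum_{j=0}^{\ell-1}\frac{\kappa_j}{\theta-\zeta_j}.$$
Both $1/V$ and $G_\nu/V$ are analytic on $(\zeta_{i-1},\zeta_i)$, including at $\lambda_i$. Dividing (6) by $V$ and taking jumps gives $\omega'+\omega/V=0$ there. An integrating factor yields (7) with $C_i\ge0$.

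To exclude atoms at the endpoints, multiply (6) by $z-\zeta_j$ and let $z\to\zeta_j$ vertically. This gives $(1-V'(\zeta_j))\,\omega(\{\zeta_j\})=0$, so $\omega(\{\zeta_j\})=0$.

If $C_i=0$, then $G_\omega$ is analytic near $\lambda_i$, and $G_\omega'(\lambda_i)=-\int(\lambda_i-\theta)^{-2}d\omega<0$. Comparing residues in (6) gives
$$\lambda_i\,\tau(\{\lambda_i\})\,G_\omega'(\lambda_i)=\nu(\{\lambda_i\})\ge0,$$
a contradiction. Finally, $w'=-w/V$ is positive on $(\zeta_{i-1},\lambda_i)$ and negative on $(\lambda_i,\zeta_i)$.

(ii) Near $\lambda_*$, the function $V$ is analytic and nonzero. Taking jumps in (6) gives
$$\omega'+\frac{\omega}{V}=\frac{\nu(\{\lambda_*\})}{V(\lambda_*)}\,\delta_{\lambda_*}.$$
An integrating factor gives the claim. ∎

### C.2 Proof of Corollary 1

For a polynomial $g$, the variable $a^{\mathrm T}g(A)a/n$ has mean tending to $\int g\,d\tau$. Its variance is $O(1/n)$ by Assumption 1. Thus Assumption 2 holds for the rescaled start $a/\sqrt{n\tau_1}$, with $\eta=\tau/\tau_1$. It follows that $\hat\tau_0\to\tau_0$, $\alpha_0\to\tau_0/\tau_1$ and $\nu_j=\tau_{j+1}/\tau_1$. Theorem 1 gives $\hat\omega_j\to\omega_j$ for $j<2k$. Induction in (5) finishes the proof. ∎

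## D Details of the long-run behaviour

### D.1 Proof of Theorem 3

By (3),
$$A(x^*-\bar x_k)=r_k+\sum_{j<k}\alpha_je_j.\tag{16}$$
The limits exist by Appendix B.3, since $1/\lambda$ is a uniform limit of polynomials on $[\mu,L]$.

From now on, $r_k,s_k,e_k$ denote $\widehat R_k,\widehat P_k,E_k\in\mathcal H$, and all coefficients are the limiting ones. Put $t_k=\alpha_kh_k$. By (14), (15) and induction,
$$\langle r_k,s_k\rangle=h_k,\quad\langle r_{k+1},s_k\rangle=0,\quad\alpha_k^2\langle s_k,\Lambda s_k\rangle=t_k,\quad\alpha_k^2\langle e_k,g(\Lambda)e_k\rangle=t_k\int g\,d\tau.$$
The computations below are noisy analogues of identities in [4].

**Step 1: the coefficients.** Put $b_0=0$ and $b_k=\langle s_k,\Lambda s_{k-1}\rangle/h_{k-1}$. Then
$$\langle r_{k+1},r_k\rangle=h_k-\alpha_k\langle\Lambda s_k,s_k-\gamma_ks_{k-1}\rangle=t_kb_k.$$
Using $\alpha_k\Lambda s_k=r_k-r_{k+1}-\alpha_ke_k$, we obtain
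$$t_kb_{k+1}=\langle r_{k+1},r_k-r_{k+1}-\alpha_ke_k\rangle+h_{k+1}=t_k(b_k+c).$$
Thus
$$\langle r_{k+1},r_k\rangle=ck\,t_k.\tag{17}$$

We have $u_k=h_k/t_k$ and $v_{k+1}=h_{k+1}/t_k$. Cauchy–Schwarz in (17) gives $u_kv_{k+1}\ge c^2k^2$. Expanding $\|r_{k+1}-r_k\|^2=\alpha_k^2\|\Lambda s_k\|^2+ct_k$ gives
$$u_k+v_{k+1}=c(2k+1)+\frac{\|\Lambda s_k\|^2}{\langle s_k,\Lambda s_k\rangle},$$
where the last term lies in $[\mu,L]$. Hence $(\sqrt{u_k}-\sqrt{v_{k+1}})^2\le c+L$, and both $u_k$ and $v_k$ equal $ck+O(\sqrt k)$.

This proves the claim on $\alpha_k$. Gershgorin's theorem gives $\lambda_{\max}(J_k^\infty)\le4ck+O(\sqrt k)$. A test vector that is constant on the last $\lfloor\sqrt k\rfloor$ coordinates and zero elsewhere gives the matching lower bound.

**Step 2: the residuals.** Define
$$X_k=\langle r_k,\Lambda^{-1}r_k\rangle,\qquad N_k=\frac{\|s_k\|^2}{h_k^2},\qquad Y_k=\frac{\langle\Lambda^{-1}r_k,s_k\rangle}{h_k}.$$
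Since $s_{k+1}/h_{k+1}=s_k/h_k+r_{k+1}/h_{k+1}$,
$$X_{k+1}=X_k-(1-\rho)t_k,\qquad N_{k+1}=N_k+\frac1{h_{k+1}},\qquad Y_{k+1}=Y_k-t_kN_k+\frac{X_{k+1}}{h_{k+1}}.$$
As $Y_0=X_0N_0$, it follows that
$$X_kN_k-Y_k=\rho U_k,\qquad U_k=\sum_{j<k}t_jN_j.$$
Here $t_jN_j=\|s_j\|^2/\langle s_j,\Lambda s_j\rangle\in[1/L,1/\mu]$, so $U_k\asymp k$. Also $|Y_k|\le\sqrt{X_kN_k/\mu}$. Therefore $X_kN_k=\rho U_k+O(\sqrt k)$, and
$$\frac{t_k}{X_k}=\frac{U_{k+1}-U_k}{\rho U_k}+O(k^{-3/2}).$$
Consequently
$$\log\frac{X_{k+1}}{X_k}=\Big(1-\frac1\rho\Big)\log\frac{U_{k+1}}{U_k}+O(k^{-3/2}).$$
Summation gives $h_k\asymp X_k\asymp k^{1-1/\rho}$ and $t_k\asymp k^{-1/\rho}$.

Now set $y_j=(-1)^jg_j\sqrt{t_j}$ in (13). The Rayleigh quotient becomes
$$\frac{\sum_jh_j(g_j-g_{j-1})^2}{\sum_jt_jg_j^2}.$$
For the tent $g_j=\max\{0,\min\{j-k/2,\,k-j\}\}$, this is $O(1/k)$. Parts (i) and (ii) follow.

**Step 3: the error.** Put $Q_k=\sum_{j<k}t_j$, so that $X_k=X_0-(1-\rho)Q_k$. By (15), the sum in (16) has squared $\Lambda^{-1}$-norm $\rho Q_k$. The triangle inequality gives
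$$\Big|\sqrt{X_0\mathcal E_k}-\sqrt{\rho Q_k}\Big|\le\sqrt{X_k}.$$
If $\rho<1$, then $X_k\to0$ and $Q_k\to X_0/(1-\rho)$. If $\rho=1$, then $X_k=X_0$ and $Q_k\asymp\log k$. If $\rho>1$, then $Q_k\asymp k^{1-1/\rho}$ and $X_k/(\rho Q_k)\to1-1/\rho<1$. This proves (iii). ∎

### D.2 Proof of Theorem 4

Return to the finite iteration, and let $\mu,L$ be the extreme eigenvalues of $A$. Put
$$w_k=A^{-1/2}r_k,\qquad X_k=\|w_k\|^2,\qquad b_k=\frac{A^{1/2}s_k}{\|s_k\|_A},\qquad \sigma_k=b_k^{\mathrm T}w_k=\frac{\|r_k\|^2}{\|s_k\|_A}.$$
Conditionally on the past, rotation invariance gives
$$A^{-1/2}A_kA^{-1/2}b_k=\frac{\chi_k^2b_k+\chi_kg_k}{n}.$$
Here $\chi_k^2$ is chi-squared with $n$ degrees of freedom, and $g_k$ is an independent standard Gaussian vector in $b_k^\perp$. Hence
$$w_{k+1}=w_k-\sigma_kb_k-\frac{\sigma_kg_k}{\chi_k},\qquad A^{1/2}(\bar x_{k+1}-\bar x_k)=\frac{n\sigma_k}{\chi_k^2}\,b_k.$$
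Since $d\ge2$, breakdown has probability zero. Moreover,
$$X_{k+1}=X_k-\sigma_k^2+\frac{\sigma_k^2\|g_k\|^2}{\chi_k^2}-\frac{2\sigma_k\,g_k^{\mathrm T}w_k}{\chi_k}.\tag{18}$$
The conditional mean is $X_k-(1-\rho_n)\sigma_k^2$. Thus $X_k$ converges almost surely, and $Q=\sum_k\sigma_k^2$ has finite mean.

We claim that $X_k\to0$. On the event that its limit is positive, $\|r_k\|$ is bounded below. We use $\sigma_k^2\ge\|r_k\|^4/(L\|s_k\|^2)$.

- Under (2b), $\|s_k\|^2/\|r_k\|^4=\sum_{j\le k}\|r_j\|^{-2}=O(k)$, so $Q=\infty$. This is Zoutendijk's argument; see [23].
- Under (2a), $s_{k+1}=r_{k+1}-s_k(A_ks_k)^{\mathrm T}r_{k+1}/(s_k^{\mathrm T}A_ks_k)$. Thus $\|s_{k+1}\|\le(1+K_k)\|r_{k+1}\|$, where $K_k^2=(L/\mu)(1+\|g_k\|^2/\chi_k^2)$. The $K_k$ are i.i.d., hence almost surely bounded along a subsequence. Again $Q=\infty$.

Since $Q<\infty$ almost surely, the claim follows.

Next, let $Z$ be the martingale formed by summing the last term of (18), and let $X_k^*=\max_{j\le k}X_j$. The predictable variation satisfies $\langle Z\rangle_k\le4X_k^*Q/(n-2)$. For square-integrable martingales starting at zero, $\mathbb E\max_{j\le k}|Z_j|\le C\,\mathbb E\langle Z\rangle_k^{1/2}$ with an absolute constant $C$ [24]. By (18) and Cauchy–Schwarz,
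$$\mathbb EX_k^*\le X_0+\rho_n\mathbb EQ+2C\,(\mathbb EX_k^*\,\mathbb EQ)^{1/2}.$$
Each $\mathbb EX_k^*$ is finite, so $\sup_kX_k$ is integrable. Therefore $\mathbb EX_k\to0$ and $\mathbb EQ=X_0/(1-\rho_n)$.

Finally, $M_k=w_k+\frac{n-2}{n}A^{1/2}(\bar x_k-x_0)$ has increments
$$\sigma_k\Big(\frac{n-2}{\chi_k^2}-1\Big)b_k-\frac{\sigma_kg_k}{\chi_k}.$$
They have conditional mean zero and conditional second moment $\sigma_k^2\big(2/(n-4)+\rho_n\big)$. So $M_k$ converges almost surely and in $L^2$, and $\bar x_k$ converges almost surely. Since $M_\infty-M_0=A^{1/2}(\hat x-x^*)$ and $X_0=\|x_0-x^*\|_A^2$, both formulas follow. ∎

## E Limitations

The results concern least squares with independent batches. They do not cover the regularized and damped stochastic Min-AM of [1], which subtracts gradients from different batches.

The spectral law also depends on the choice (2b). By (17), using (2a) already lowers the limit of $v_2$ by $c$, and we have not determined the resulting measure. Only Theorem 4 covers both choices.

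Theorem 2 describes the limiting density and gives no rate for locating its peaks from a finite run. Corollary 1 is a consistency statement for fixed $k$. Theorem 3 takes $n\to\infty$ before $k\to\infty$. No numerical experiments are reported.
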